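# On the Approximability of the Maximum Transportation Problem in Undirected Networks with Balancing Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected, uncapacitated network whose sources and sinks have supply and demand intervals and are partitioned into balancing groups. We seek supplies and demands, balanced within every group, that maximize the optimal transportation cost. For a single group this is the undirected Maximum Transportation Problem (MaxTP). We prove that the problem with groups cannot be approximated within $(\log n)^{1/10-\varepsilon}$ on $n$-vertex networks unless NP has quasi-polynomial-time algorithms, nor within any constant unless P = NP. This holds even for maximum degree three, unit lengths, unit intervals, and groups consisting of one source and one sink. On the positive side, we give a randomized $O(\log n)$-approximation. The ratio improves to $O(\sqrt{\log n})$ if the interval midpoints are balanced in every group, as they are in the hard instances. The lower bounds need many groups and do not cover the single-group case.

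**KEYWORDS**
approximation hardness, balancing groups, bilevel programming, label cover, Lipschitz functions, minimum cost flow

## 1 INTRODUCTION

The operator of a gas network knows the booked ranges of its customers' injections and withdrawals, but not their actual values. The Maximum Transportation Problem (MaxTP) asks for the balanced scenario within these ranges whose cheapest routing is most expensive [6,7]. Hoppmann-Baum [8] proved that MaxTP is NP-hard and raised the question of how well it can be approximated.

We study this question in a model with two features of the application. First, pipes can be used in either direction, so the network is undirected. Second, supply and demand may have to match for each trader or market area separately. We therefore partition the terminals into *balancing groups*. The smallest nontrivial group is a point-to-point contract, consisting of one source and one sink. The gas itself is interchangeable, so the operator may serve the sinks of one group from the sources of another.

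Standard embedding techniques give logarithmic approximation ratios for this problem. Our main result is that a power of the logarithm is unavoidable. For point-to-point contracts, the best ratio attainable in randomized polynomial time lies between

$$(\log n)^{1/10-\varepsilon}\qquad\text{and}\qquad O\big((\log n)^{1/2}\big),$$

unless NP has randomized quasi-polynomial-time algorithms. The lower bound applies already to estimating the optimal value. It therefore limits heuristics that search for severe scenarios as well as relaxations that bound their cost from above. Its only complexity-theoretic ingredients are the PCP theorem and parallel repetition. The proof needs many groups, so it does not decide the approximability of the single-group problem posed in [8].

Section 2 defines the problem and Section 3 reviews related work. Section 4 expresses the problem in terms of node potentials, which leads to the algorithms of Section 5. The hardness result is proved in Section 6. Section 7 discusses what remains open.

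## 2 PROBLEM DEFINITIONS

A *network* is a connected undirected graph $(V,E)$ with $n$ vertices and nonnegative rational edge lengths. Each edge can carry any amount of flow in either direction, at a cost per unit equal to its length. We write $d$ for the shortest-path distance.

The set $T\subseteq V$ of $k\ge2$ *terminals* consists of sources and sinks. Each terminal $v$ has an interval $[\underline b_v,\overline b_v]$, which is nonnegative for a source and nonpositive for a sink. For $b\in\mathbb R^T$ with $\sum_v b_v=0$, let $c(b)$ be the minimum cost of a flow with net outflow $b_v$ at each terminal $v$ and zero net outflow elsewhere.

We are also given a partition $T=T_1\cup\dots\cup T_g$ into *balancing groups*. A vector $b$ is *feasible* if

$$\underline b_v\le b_v\le \overline b_v\quad(v\in T),\qquad\qquad \sum_{v\in T_i}b_v=0\quad(i=1,\dots,g).$$

We assume that a feasible vector exists. The *Maximum Transportation Problem with Balancing Groups* (MaxTP-BG) asks for a feasible $b$ maximizing $c(b)$. Its optimal value is denoted by OPT, and an $\alpha$-approximation returns a feasible $b$ with $c(b)\ge \mathrm{OPT}/\alpha$.

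An instance is *centered* if the vector of interval midpoints is feasible. It is *point-to-point* if every group consists of one source and one sink. A point-to-point instance becomes centered once we remove the interval values that no feasible vector uses.

As an example, take a path $v_1v_2v_3v_4$ with lengths $1,L,1$. Let $v_1,v_3$ be sources with interval $[0,1]$, and let $v_2,v_4$ be sinks with interval $[-1,0]$. For the groups $\{v_1,v_2\},\{v_3,v_4\}$ the optimum is $2$. For the groups $\{v_1,v_4\},\{v_3,v_2\}$, using both contracts fully again costs $2$, because the flows on the middle edge cancel. Using only the first contract costs $L+2$.

Throughout, $|\cdot|$ is the Euclidean norm, $\log$ has base two, and $[m]=\{1,\dots,m\}$.

## 3 RELATED WORK

MaxTP was introduced to find severe gas transport scenarios by Hennig and Schwarz [6], see also [7]. Besides its NP-hardness, Hoppmann-Baum [8] showed that the directed capacitated version is APX-hard when the connectedness-condition is dropped. Worst optimal values of interval transportation problems are studied by D'Ambrosio et al. [4] and by Radová Garajová and Rada [14]. Rada et al. [13] consider interval capacities. We are not aware of a previous lower bound that grows with $n$ for undirected, uncapacitated networks.

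By duality, our problem maximizes a convex function over the Lipschitz functions on a metric space. A close relative is the spread constant of Alon et al. [1], the largest variance of a 1-Lipschitz function. Farhadi et al. [5] prove that it is NP-hard to compute and approximate it by randomly projecting a semidefinite solution. Naor [10] gives a nearly matching integrality gap. Our algorithms use this rounding technique, which also appears in Nemirovski et al. [11], together with Bourgain's embedding [3,9].

Varadarajan et al. [16] prove a polylogarithmic lower bound for computing the width of a point set. That problem allows arbitrary linear inequalities. A network only constrains differences of two variables, so a reduction has to control arbitrary nonlinear Lipschitz functions.

We start from Label Cover [2,15]. We place an independent constraint on each pair of $m$ positions and measure distances by a norm defined through compatible partial labelings. We recall this device, and the aim of decoding lists that do not depend on a partner's question, from OpenAI's preprint on vertex cover [12], and we claim no credit for them. No result of that preprint is used. To obtain a factor polynomial in $\log n$, we encode the exponentially many labels in a Gaussian space of polynomial dimension and decode from smoothed gradients.

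## 4 A POTENTIAL MODEL FOR MAXTP-BG

A *potential* is a function $\varphi$ on the terminals with $|\varphi_u-\varphi_v|\le d(u,v)$ for all $u,v$. Linear programming duality gives

$$c(b)=\max\Big\{\sum_{v\in T}b_v\varphi_v:\ \varphi\text{ is a potential}\Big\}.\tag{1}$$

In particular, $c$ is a seminorm on the vectors with sum zero.

For a centered instance, let $b^0$ be the vector of midpoints and put $\rho_v=(\overline b_v-\underline b_v)/2$. For $u,v$ in the same group $T_i$, let $w_{uv}=\rho_u\rho_v/\sum_{t\in T_i}\rho_t$, where $0/0=0$. For all other pairs let $w_{uv}=0$. Summing over ordered pairs, define

$$\Psi(\varphi)=\sum_{u,v}w_{uv}\,|\varphi_u-\varphi_v|,$$

and let $\Psi^*$ be the maximum of $\Psi$ over all potentials.

**Lemma 1.** *A centered instance satisfies $\mathrm{OPT}\le c(b^0)+\Psi^*$. Given a potential $\varphi$, one can compute in polynomial time a feasible vector of cost at least $\max\{c(b^0),\Psi(\varphi)/2\}$.*

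*Proof.* Let $b$ be feasible and $z=b-b^0$. Then $|z_u|\le\rho_u$, and $z$ sums to zero on each group. Hence $\sum_u z_u\varphi_u$ does not change if we subtract from $\varphi$ its $\rho$-weighted mean in each group. The triangle inequality now gives $\sum_u z_u\varphi_u\le\Psi(\varphi)$. Thus $c(z)\le\Psi^*$, which proves the first claim.

Conversely, put $z_u=\sum_v w_{uv}\,\mathrm{sgn}(\varphi_u-\varphi_v)$. Then $|z_u|\le\rho_u$. By the symmetry of $w$, the vector $z$ sums to zero on each group and satisfies $\sum_u z_u\varphi_u=\Psi(\varphi)/2$. Both vectors $b^0\pm z$ are feasible. Since $c$ is a seminorm, the more expensive one costs at least $\max\{c(b^0),c(z)\}$. □

## 5 APPROXIMATION ALGORITHMS FOR MAXTP-BG

**Theorem 1.** *MaxTP-BG has a randomized polynomial-time $O(\log k)$-approximation. On centered instances it has a randomized polynomial-time $O(\sqrt{\log k})$-approximation.*

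*Proof.* Fix any feasible $b^0$. Using variables $y_{uv}\ge0$ for the ordered pairs inside the groups, solve

$$\max\ \sum_{u,v}y_{uv}\,d(u,v)\quad\text{s.t.}\quad \sum_v y_{uv}\le\overline b_u-b^0_u,\qquad \sum_u y_{uv}\le b^0_v-\underline b_v .$$

Let $y$ be an optimal solution and $A$ its value. For any feasible $b$, matching the positive and negative parts of $b-b^0$ inside each group gives a solution of this program. Hence $c(b-b^0)\le A$ and $\mathrm{OPT}\le c(b^0)+A$.

By Bourgain's theorem [3,9], one can sample in polynomial time a potential $\varphi$ such that $\mathbb E|\varphi_u-\varphi_v|\ge d(u,v)/O(\log k)$ for all $u,v$. The sum $X=\sum y_{uv}|\varphi_u-\varphi_v|$ never exceeds $A$, so repeated sampling finds $X\ge A/O(\log k)$ with high probability.

Keep either the pairs with $\varphi_u>\varphi_v$ or those with $\varphi_u<\varphi_v$, whichever contribute more to $X$. Starting from $b^0$, add $y_{uv}$ at $u$ and subtract it at $v$ for each kept pair. The resulting vector $b$ is feasible. Applying (1) to $\varphi$ or $-\varphi$ gives

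$$c(b)+c(b^0)\ge c(b-b^0)\ge X/2.$$

The better of $b$ and $b^0$ is therefore an $O(\log k)$-approximation.

For a centered instance, maximize $\sum w_{uv}|h_u-h_v|$ over vectors $h_u\in\mathbb R^k$ subject to $|h_u-h_v|\le d(u,v)$. The objective is concave in the Gram matrix, and the problem is a semidefinite relaxation of $\Psi^*$. We can thus find a solution of value $A'\ge\Psi^*/2$, and we may assume $A'>0$.

Put $\varphi_u=\langle\xi,h_u\rangle$ for a standard Gaussian vector $\xi$. Then $\mathbb E\Psi(\varphi)=\sqrt{2/\pi}\,A'$ and $\mathbb E\Psi(\varphi)^2\le A'^2$. By the Paley–Zygmund inequality, $\Psi(\varphi)\ge A'/3$ with probability at least $0.15$. For $\beta=\sqrt{2\ln(20k^2)}$, a union bound shows that $\varphi/\beta$ is a potential with probability at least $0.95$. If both events occur, Lemma 1 yields an $O(\beta)$-approximation. Repetition raises the success probability. □

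## 6 APPROXIMATION HARDNESS OF MAXTP-BG

This section establishes our main result.

**Theorem 2.** *Consider MaxTP-BG on networks of maximum degree three with unit lengths, supply intervals $[0,1]$ and demand intervals $[-1,0]$.*

*(a) Approximating point-to-point instances within any constant factor is NP-hard.*

*(b) Let $0<\varepsilon<1/10$. If a polynomial-time algorithm approximates point-to-point instances within $(\log n)^{1/10-\varepsilon}$, then every problem in NP has a quasi-polynomial-time algorithm.*

*(c) Statement (b) also holds with point-to-point instances replaced by centered instances having $n^{o(1)}$ groups.*

We give a deterministic gap reduction. Hence the theorem also applies to estimating OPT, and randomized approximation algorithms would yield randomized algorithms for NP. We reduce from Label Cover.

**Definition 1.** A Label Cover instance consists of disjoint finite sets $U_1,U_2$, a nonempty set $F\subseteq U_1\times U_2$, an alphabet $\Sigma$, and a relation $R_{uu'}\subseteq\Sigma^2$ for each $(u,u')\in F$. Its *value* is the maximum, over all labelings $\sigma:U_1\cup U_2\to\Sigma$, of the fraction of pairs in $F$ with $(\sigma(u),\sigma(u'))\in R_{uu'}$.

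**Theorem 3** ([2,15]). *There is a constant $\kappa$ with the following property. Given a 3-CNF formula of length $N$ and an integer $m\ge2$, one can construct in time $N^{\kappa\log m}$ a Label Cover instance with $2\le|\Sigma|\le m^\kappa$. Its value is $1$ if the formula is satisfiable and at most $m^{-4}$ otherwise.*

This is the PCP theorem followed by $O(\log m)$ parallel repetitions. Fix such an instance with $m\ge16$. We first build an auxiliary graph $H$ and analyze its potentials. Afterwards we turn $H$ into a network.

**Contexts and labels.** A *context* $p$ chooses a *link* $(u_{ij},u_{ji})\in F$ for each pair $i<j$ of *positions* in $[m]$. Let $\mathcal P$ be the set of contexts. In a uniformly random context the links are independent.

The *question* of position $i$ is $q_i(p)=(u_{ij})_{j\ne i}$. A *label* is an element of $\Lambda=\Sigma^m$. Labels $\lambda_i,\lambda_j$ at positions $i<j$ are *compatible in $p$* if

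$$(\lambda_i(j),\lambda_j(i))\in R_{u_{ij}u_{ji}}.$$

**Encoding the labels.** Put $r=\lceil\sqrt m\,\rceil$ and $\theta=2/\sqrt r\le1$. Let $D$ be the smallest perfect square with $D\ge2r\ln(2|\Lambda|)$. Then $m^{3/2}\le D=O(m^{3/2}\log m)$.

**Lemma 2.** *In time $2^{O(D)}$ one can construct unit vectors $W_\lambda\in\{\pm D^{-1/2}\}^D$, $\lambda\in\Lambda$, such that for every $z\in\mathbb R^D$ the list*

$$L(z)=\{\lambda\in\Lambda:\ |\langle z,W_\lambda\rangle|>\theta|z|\}$$

*has fewer than $r$ elements.*

*Proof.* It suffices to ensure that every signed sum of the vectors of $r$ distinct labels has norm at most $2\sqrt r$. Indeed, $r$ elements of $L(z)$ would give such a sum $S$ with $\langle z,S\rangle>r\theta|z|=2\sqrt r\,|z|$, a contradiction.

Choose all coordinate signs independently at random. For a fixed signed sum $S$ we have $D|S|^2=\sum_{t=1}^D X_t^2$, where the $X_t$ are independent sums of $r$ random signs. With a standard Gaussian variable $\xi$,

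$$\mathbb E\,e^{X_t^2/(4r)}=\mathbb E\,e^{\xi X_t/\sqrt{2r}}\le\mathbb E\,e^{\xi^2/4}=\sqrt2 .$$

There are at most $(2|\Lambda|)^r\le e^{D/2}$ signed sums. Hence

$$\sum_S\Big(1+\frac1{4r}\Big)^{D|S|^2}$$

has expectation at most $e^{D/2}2^{D/2}\le e^{0.85D}$.

The method of conditional expectations finds signs for which this sum is at most $e^{0.85D}$. The conditional expectation of each term is rational and factors over the coordinates, so this takes time $2^{O(D)}$. Since $\ln(1+\frac1{4r})\ge\frac1{4r+1}$, every $S$ then satisfies $|S|^2\le0.85(4r+1)\le4r$. □

We write $x\in\mathbb R^{mD}$ as $(x_1,\dots,x_m)$ with blocks $x_i\in\mathbb R^D$. Each context $p$ defines a seminorm

$$\|x\|_p=\max\sum_{i\in J}|\langle W_{\lambda_i},x_i\rangle|,\tag{2}$$

where the maximum ranges over all $J\subseteq[m]$ and all families $(\lambda_i)_{i\in J}$ of labels that are pairwise compatible in $p$. As the $W_\lambda$ are unit vectors,

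$$\|x\|_p\le\sum_{i=1}^m|x_i|.\tag{3}$$

**Discretizing the Gaussian measure.** For an even integer $M\ge4$, divide the real line into $M$ intervals of standard Gaussian measure $1/M$. Represent each interval by a multiple of $1/M$ within distance $1/M$ of one of its finite endpoints. Let $\hat\xi$ be the representative of the interval containing $\xi$.

All finite endpoints have absolute value at most $\sqrt{2\ln M}$. The bounded intervals therefore contribute at most $8(\ln M)/M$ to the mean squared distance from $\xi$ to the chosen endpoint. Each unbounded interval contributes at most $\sqrt{3/M}$, by the Cauchy–Schwarz inequality. Thus $\mathbb E(\xi-\hat\xi)^2=O(M^{-1/2})$, and we can fix $M=O(m^4D^4)$ such that $\mathbb E(\xi-\hat\xi)^2\le(mD)^{-2}$.

Let $Y=[M]^{mD}$. For $y\in Y$, let $a(y)\in\mathbb R^{mD}$ be the corresponding vector of representatives. For $x\in\mathbb R^{mD}$, let $y(x)\in Y$ list the intervals containing its coordinates, and let $\Delta(x)$ be the $\ell_1$-distance between $x$ and $a(y(x))$. If $x$ is standard Gaussian, then

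$$y(x)\text{ is uniform on }Y\qquad\text{and}\qquad \mathbb E\,\Delta(x)^2\le1.\tag{4}$$

**The graph $H$.** The vertex set is $\mathcal P\times Y$. There are two types of edges, both with positive integer lengths.

1. For $y\ne y'$, the vertices $(p,y)$ and $(p,y')$ are joined by an edge of length $\lfloor\|a(y)-a(y')\|_p\rfloor+1$.
2. For $p\ne p'$, the vertices $(p,y)$ and $(p',y)$ are joined by an edge of length $\#\{i: q_i(p)\ne q_i(p')\}$.

A *potential on $H$* is a function on its vertices that changes along each edge by at most the length of that edge. For independent uniform $p\in\mathcal P$ and $y,y'\in Y$, define

$$\Phi(\varphi)=\mathbb E\,|\varphi(p,y)-\varphi(p,y')|.$$

Let $\Phi^*$ be the maximum of $\Phi$ over all potentials on $H$.

**Lemma 3.** *If the formula is satisfiable, then $\Phi^*\ge c_1\sqrt m-2$ for an absolute constant $c_1>0$.*

*Proof.* Let $\sigma$ satisfy all pairs in $F$. In context $p$, give position $i$ the label $\lambda_i$ with $\lambda_i(j)=\sigma(u_{ij})$ for $j\ne i$, and with a fixed symbol in entry $i$. These labels are pairwise compatible, and $\lambda_i$ depends only on $q_i(p)$. Let $\psi(t)=\max\{-\frac12,\min\{\frac12,t\}\}$ and put

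$$\varphi(p,y)=\sum_{i=1}^m\psi\big(\langle W_{\lambda_i},a(y)_i\rangle\big).$$

Along an edge of type 1, $\varphi$ changes by at most $\|a(y)-a(y')\|_p$, by (2). Along an edge of type 2, only the summands of positions with different questions change, each by at most one. So $\varphi$ is a potential.

Replace $a(y)$ and $a(y')$ by independent standard Gaussian vectors. By (4), this changes the expected absolute difference by at most $2$. The difference then becomes a sum $S$ of $m$ independent copies of $\psi(\xi)-\psi(\xi')$. These variables are symmetric, bounded by one, and have a fixed variance $\nu>0$. Hence $\mathbb ES^2=\nu m$ and $\mathbb ES^4\le3m^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\nu^{3/2}\sqrt{m/3}.\qquad\square$$

For the converse direction, fix an arbitrary potential $\varphi$ on $H$. The edges of type 2 force its gradient at position $i$ to be almost independent of the question at position $j$, for most pairs $i,j$. The edges of type 1 force a large gradient to correlate with compatible labels at many positions. We show that both properties together would yield a good labeling.

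We begin by extending $\varphi(p,\cdot)$ to $\mathbb R^{mD}$:

$$f_p(x)=\min_{y\in Y}\big\{\varphi(p,y)+\|x-a(y)\|_p\big\}.$$

This function satisfies

$$|f_p(x)-f_p(x')|\le\|x-x'\|_p.\tag{5}$$

For $j\in[m]$, let $f_p^{\,j}$ be the average of $f_{p'}$ over all contexts $p'$ with $q_i(p')=q_i(p)$ for every $i\ne j$. Thus $f_p^{\,j}$ depends on $p$ only through the questions $(q_i(p))_{i\ne j}$.

**Lemma 4.** *For every context $p$, every $j\in[m]$, and standard Gaussian $x$,*

$$\mathbb E\big(f_p(x)-\varphi(p,y(x))\big)^2\le4\qquad\text{and}\qquad\mathbb E\big(f_p(x)-f_p^{\,j}(x)\big)^2\le25 .$$

*Proof.* Choosing $y=y(x)$ in the minimum and using (3) gives $f_p(x)\le\varphi(p,y(x))+\Delta(x)$. For any $y$, the edges of type 1 give

$$\varphi(p,y)\ge\varphi(p,y(x))-\|a(y(x))-a(y)\|_p-1 .$$

By the triangle inequality, $f_p(x)\ge\varphi(p,y(x))-1-\Delta(x)$. The first claim now follows from (4).

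If $p$ and $p'$ have the same questions outside position $j$, then $|\varphi(p,y)-\varphi(p',y)|\le1$ for all $y$. So $f_p$ and $f_{p'}$ are at distance at most $2+1+2$ in the Gaussian $L^2$ norm. Averaging over $p'$ proves the second claim. □

Next, we recall a classical formula for Gaussian variances. Let $\omega=(\tau,x)$, where $\tau$ is uniform in $(0,1)$ and $x$ is an independent standard Gaussian vector. For a Lipschitz function $h$, whose gradient exists almost everywhere, put

$$\Gamma h(\omega)=\mathbb E_{x'}\,\nabla h\big(\sqrt\tau\,x+\sqrt{1-\tau}\,x'\big),$$

where $x'$ is another standard Gaussian vector. Then

$$\operatorname{Var}h=\mathbb E_\omega|\Gamma h(\omega)|^2.\tag{6}$$

To verify this, let $h_s$ be the component of $h$ of Hermite degree $s\ge1$. Its gradient has degree $s-1$ and mean squared norm $s\,\mathbb Eh_s^2$. Averaging over $x'$ multiplies the gradient by $\tau^{(s-1)/2}$. Different degrees are orthogonal, and $\int_0^1s\tau^{s-1}\,d\tau=1$.

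From now on, $p$ is a uniformly random context independent of $\omega$. Define

$$G=\Gamma f_p(\omega),\qquad G^j=\Gamma f_p^{\,j}(\omega),\qquad Z=\sum_{j=1}^m|G-G^j|^2,$$

and denote the blocks of $G$ and $G^j$ by $G_i$ and $G^j_i$.

**Lemma 5.** *We always have $|G|^2\le\|G\|_p$ and $|G_i|\le1$ for all $i$. Moreover, $\mathbb EZ\le25m$.*

*Proof.* By (5), $\langle\nabla f_p,z\rangle\le\|z\|_p$ for all $z$ wherever the gradient exists. Averaging gives $\langle G,z\rangle\le\|z\|_p$ for all $z$. Taking $z=G$ proves the first claim. Taking $z$ equal to $G_i$ in block $i$ and zero elsewhere proves the second, by (3). Finally, (6) and Lemma 4 give

$$\mathbb E_\omega|G-G^j|^2=\operatorname{Var}(f_p-f_p^{\,j})\le25$$

for every $p$ and $j$. □

Call a pair $i<j$ *matched* if some label in $L(G_i^j)$ at position $i$ and some label in $L(G_j^i)$ at position $j$ are compatible in $p$.

**Lemma 6.** *If the formula is unsatisfiable, then the probability that some pair is matched is at most $2/m$.*

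*Proof.* Fix $i<j$. Condition on $\omega$ and on all links other than $(u_{ij},u_{ji})$, which remains uniform in $F$. The entry $u_{ji}$ belongs to the question of position $j$ only, so $G_i^j$ is now a function of $u_{ij}$ alone. Likewise, $G_j^i$ is a function of $u_{ji}$ alone.

Define a random labeling as follows. For each possible value $u\in U_1$ of $u_{ij}$, choose $\lambda$ uniformly from the corresponding list $L(G_i^j)$ and set $\sigma(u)=\lambda(j)$. For each possible value $u'\in U_2$ of $u_{ji}$, independently choose $\lambda'$ uniformly from $L(G_j^i)$ and set $\sigma(u')=\lambda'(i)$. All remaining elements, including those with an empty list, receive an arbitrary symbol.

By Lemma 2, each link for which the pair is matched is satisfied with probability at least $r^{-2}$. No labeling satisfies more than a fraction $m^{-4}$ of $F$. Hence the pair is matched with probability at most $r^2m^{-4}\le4m^{-3}$. A union bound over the at most $m^2/2$ pairs completes the proof. □

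**Lemma 7.** *If no pair is matched, then $|G|^2\le2+4\sqrt m+4\sqrt{Z(1+\ln m)}$.*

*Proof.* Let $(\lambda_i)_{i\in J}$ attain the maximum defining $\|G\|_p$. For $i\in J$ put

$$s_i=\max\big\{0,\ |\langle W_{\lambda_i},G_i\rangle|-\theta|G_i|\big\}\le1 .$$

If $\lambda_i\notin L(G_i^j)$, then, using $\theta\le1$,

$$|\langle W_{\lambda_i},G_i\rangle|\le\theta|G_i^j|+|G_i-G_i^j|\le\theta|G_i|+2|G_i-G_i^j|,$$

so $s_i\le2|G_i-G_i^j|$.

Let $i,j\in J$ be distinct. Their labels are compatible and the pair is not matched. Hence $\lambda_i\notin L(G_i^j)$ or $\lambda_j\notin L(G_j^i)$, and in both cases

$$\min\{s_i,s_j\}^2\le4|G_i-G_i^j|^2+4|G_j-G_j^i|^2 .$$

Sort the $s_i$ as $s_{(1)}\ge s_{(2)}\ge\cdots$. Summing over the unordered pairs in $J$ gives $\sum_t(t-1)s_{(t)}^2\le4Z$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in J}s_i\le1+\Big(4Z\sum_{t=2}^m\frac1{t-1}\Big)^{1/2}\le1+2\sqrt{Z(1+\ln m)} .$$

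Together with Lemma 5 and $\theta\sum_i|G_i|\le\theta\sqrt m\,|G|\le\frac12|G|^2+\frac12\theta^2m$, this yields

$$|G|^2\le\|G\|_p\le\frac{|G|^2}2+\frac{\theta^2m}2+1+2\sqrt{Z(1+\ln m)} .$$

The claim follows because $\theta^2m=4m/r\le4\sqrt m$. □

**Corollary 1.** *If the formula is unsatisfiable, then $\Phi^*\le c_2(m\ln m)^{1/4}$ for an absolute constant $c_2$.*

*Proof.* We always have $|G|^2\le m$. By Lemma 6, the outcomes with a matched pair contribute at most $2$ to $\mathbb E|G|^2$. Equation (6), Lemmas 5 and 7, and Jensen's inequality therefore give

$$\mathbb E_p\operatorname{Var}f_p=\mathbb E|G|^2\le4+4\sqrt m+20\sqrt{m(1+\ln m)} .$$

For independent standard Gaussian $x,x'$, it follows from (4) and Lemma 4 that

$$\Phi(\varphi)\le4+\mathbb E|f_p(x)-f_p(x')|\le4+\sqrt{2\,\mathbb E_p\operatorname{Var}f_p}=O\big((m\ln m)^{1/4}\big).$$

The potential $\varphi$ was arbitrary. □

It remains to turn $H$ into a network. Let $n_0=|\mathcal P||Y|$ and $B=3n_0$. We place sources with interval $[0,1]$ and sinks with interval $[-1,0]$ at the vertices of $H$ in one of two ways.

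- *Contracts.* For every $p\in\mathcal P$ and $(y,y')\in Y^2$, create a group with one source at $(p,y)$ and one sink at $(p,y')$.
- *Market areas.* For every $p\in\mathcal P$, create a group with one source and one sink at each vertex $(p,y)$, $y\in Y$.

Now replace each vertex of $H$ by a path of unit-length edges, with one node for each incident edge and one node for each terminal placed there. Such a path has at most $n_0+2|Y|\le B$ nodes. Replace each edge of length $\ell$ by a path of $B\ell$ unit-length edges between its two nodes. For either placement, the result is a centered instance with maximum degree three.

**Lemma 8.** *For either placement, the resulting instance with $k$ terminals satisfies*

$$\frac{Bk}{8}\,\Phi^*\le\mathrm{OPT}\le Bk\,(\Phi^*+1).$$

*Proof.* First consider the instance on $H$ itself, with each terminal attached to its vertex by an edge of length zero. Let $\mathrm{OPT}_H$ be its optimal value. Every vertex carries the same positive number of sources as of sinks. Hence $c(b^0)=0$, and the potentials of this instance are exactly the potentials on $H$.

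For contracts, $w_{uv}=1/4$ inside each group, so $\Psi=\frac k4\Phi$. For market areas, $w_{uv}=1/(4|Y|)$ inside each group, so $\Psi=\frac k2\Phi$. In both cases, Lemma 1 gives

$$\frac k8\,\Phi^*\le\mathrm{OPT}_H\le\frac k2\,\Phi^* .$$

Suppose two terminals are at distance $\delta$ in $H$. A shortest path between their vertices has at most $\delta$ edges, so it visits at most $\delta+1$ vertices. Their distance in the final network therefore lies between $B\delta$ and $2B\delta+B$.

The cost of a feasible vector is the value of a transportation problem whose unit costs are the source–sink distances, and the total supply is at most $k/2$. Consequently,

$$B\cdot\mathrm{OPT}_H\le\mathrm{OPT}\le2B\cdot\mathrm{OPT}_H+Bk/2,$$

which implies the claim. □

We can now prove the main result.

*Proof of Theorem 2.* Lemma 3, Corollary 1 and Lemma 8 give

$$\mathrm{OPT}\ge\frac{Bk}8\big(c_1\sqrt m-2\big)\qquad\text{or}\qquad\mathrm{OPT}\le Bk\big(c_2(m\ln m)^{1/4}+1\big),$$

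according to whether the formula is satisfiable or not. For large $m$, the ratio of these bounds is $\Omega\big((m/\log m)^{1/4}\big)$.

Concerning the size, we have

$$\log|\mathcal P|=O(m^2\log m\log N),\qquad m^{5/2}\le\log|Y|=mD\log M=O(m^{5/2}\log^2m).$$

The edge lengths of $H$ are bounded by a polynomial in $m$. Each can be computed by enumerating the $(|\Lambda|+1)^m=2^{O(m^2\log m)}$ partial labelings in (2). Hence the running time of the reduction and the number $n$ of vertices are both at most

$$2^{O(m^{5/2}\log^2m)}\,N^{O(m^2\log m)}.$$

For (a), use contracts and let $m$ be a sufficiently large constant. The reduction then runs in polynomial time, and the gap exceeds any prescribed constant.

For (b), use contracts and let $m=\lceil\log^4N\rceil$. The reduction runs in quasi-polynomial time, and $\log n=O(m^{5/2}\log^2m)$. Therefore

$$(\log n)^{1/10-\varepsilon}=o\big((m/\log m)^{1/4}\big).$$

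A polynomial-time algorithm with this ratio would separate the two cases for all large $N$, and would thus decide satisfiability in quasi-polynomial time.

For (c), use market areas with the same $m$. The number of groups is $g=|\mathcal P|$. Since $\log g=O(m^{9/4}\log m)$ and $\log n\ge m^{5/2}$, we have $g=n^{o(1)}$. □

## 7 CONCLUSION AND OUTLOOK

With balancing groups, the worst-case transportation cost of an undirected, uncapacitated network can be approximated within a logarithmic factor in randomized polynomial time. Unless NP has randomized quasi-polynomial-time algorithms, a fixed power of the logarithm is also necessary. This is so even for unit contracts on subcubic networks with unit lengths.

Two questions remain. The first is the correct exponent, which we locate between $1/10$ and $1/2$ for centered instances and between $1/10$ and $1$ in general. The second is whether a polylogarithmic lower bound also holds for a single group. Our argument bounds the variation of a potential inside each context. With only one balance constraint, its variation between contexts contributes to the objective as well, and the present construction does not control that term.
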